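# Shapley Flow Is Universal: Attribution Axioms as Assumptions about Hidden Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature attribution methods disagree, and Shapley Flow suggests a reason: each method may be the Shapley value of a different, unstated causal graph. We determine which methods can be explained in this way. For features with finitely many values and a fixed pair of samples, they are exactly the efficient, linear methods with rational weights that give no credit to unused features. The graph does not depend on the model, and the features need no common cause. We also characterize the methods that one graph produces for all pairs of samples on a finite domain, and the methods that linear mechanisms produce at a fixed pair. Finally, we consider smooth additive-noise models that meet an explicit interaction condition. At a given pair of samples, omitted linear mediators can turn their Shapley Flow into any conserved flow with the same source credits.

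## 1 Introduction

A user who wants to divide a prediction among its inputs has many methods to choose from. Shapley's theorem singles out one of them, provided that the inputs are treated symmetrically (Shapley, 1953; Lundberg and Lee, 2017). Causal knowledge is a reason to treat them differently (Frye et al., 2020). Shapley Flow (Wang et al., 2021) reconciles the two positions: it treats the edges leaving each node symmetrically, so that all asymmetry comes from a causal graph.

Its authors recover three earlier methods from particular graphs and argue that attribution methods carry implicit causal assumptions. They also ask whether Shapley Flow can be used when the graph is only partly known. Both points depend on one question: which attributions can some causal graph produce?

Consider $f(X_1,X_2)=X_1^2X_2$, where both features copy a source $s$ that moves from $0$ to $1$. Shapley Flow gives each feature $1/2$. Now suppose that $s$ reaches $X_1$ through two unrecorded mediators, with $H_1=H_2=s$ and $X_1=3H_1-2H_2$. No experiment on $s$, $X_1$ and $X_2$ detects the difference. However, when $X_2$ is updated, $X_1$ now equals $0$, $3$, $-2$ or $1$ with probabilities $\frac13,\frac16,\frac16,\frac13$. The credits become $-3/2$ and $5/2$.

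We determine the full extent of this freedom. Our contributions are the following.

- On finite domains and at a fixed pair of samples, every efficient, linear method with rational weights and the dummy property is *exactly* a Shapley Flow. It suffices to give each feature its own hidden causes.
- We match further axioms to further causal assumptions: one graph for all samples, no common causes, linear mechanisms, and monotone mechanisms.
- For smooth additive-noise models with enough interaction, we identify all flows that omitted linear mediators can produce at a given pair. Only conservation and the source credits constrain them.

## 2 Problem Setup & Background

### 2.1 Problem Setup

Let $\mathcal X=D_1\times\dots\times D_d$, with $|D_i|\ge2$. A **method** assigns credits $\psi_i(f;x',x)$ to the features, given a model $f:\mathcal X\to\mathbb R$, a background sample $x'$ and a foreground sample $x$.

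We use Shapley Flow as given by Algorithm 1 of Wang et al. (2021). Take a finite directed acyclic graph with sink $f$ and a deterministic mechanism at each non-source node. Each edge stores a value, initially the background value of its tail. A **run** visits the sources in uniformly random order. A visit to a node has two steps.

1. Recompute the node from its incoming edges. A source takes its foreground value.
2. Go through the outgoing edges in a fresh, uniformly random order. For each, write the new value on the edge and visit its head.

The credit of an edge is the expected total change in the output during the visits that it starts. Credit is conserved at every internal node.

A node is **settled** if all its outgoing edges hold its current value. By acyclicity, a node's inputs do not change during a visit to it. Hence *every node outside the recursion stack is settled*.

A **story** is such a graph in which the parents of $f$ are $X_1,\dots,X_d$, together with source values that produce each sample under consideration. The story may not depend on $f$. It **induces** the method that gives feature $i$ the credit of the edge $X_i\to f$. We distinguish four kinds of story.

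- In a **separated** story, the features have disjoint sets of ancestors (counting a node as its own ancestor). The sources above $X_i$ are set as a function of $x_i$ alone.
- A **committee** story is a separated story of the form $X_i=g_i(U_{i1},\dots,U_{iN})$, where the $U_{ik}$ are sources. Here $\psi_i$ is the sum of the ordinary Shapley values of $U_{i1},\dots,U_{iN}$.
- In a **linear** story, all nodes are real and all mechanisms other than $f$ are affine.
- In a **monotone** story, all mechanisms other than $f$ are monotone Boolean functions, and the sources move from $0$ to $1$.

When only one pair of samples is considered, a story simply specifies a background and a foreground value for each source.

### 2.2 Attribution with Hidden Structure

Several families of values are known to arise from symmetry among hidden players. Replacing players by groups gives weighted Shapley values (Kalai and Samet, 1987). A coalition structure gives the Owen value (Owen, 1977). The closest work is that of Owen (1972), who expresses Shapley values, including those of composed games, as integrals of multilinear extensions. His formula is our starting point.

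Weber (1988), Haimanko (2000) and Friedman (2004) represent positive values as mixtures of orders or paths. These representations take the mixing distribution as given. We must generate it, and also signed weights, from uniform orders and deterministic mechanisms. For $d$ binary features, the weighted values have $d-1$ parameters. The values that we realize with committees are all rational points of an affine space of dimension $d2^{d-1}-2^d+1$.

In machine learning, Kumar et al. (2020) note that redundant features change Shapley values. Slack et al. (2020) and Anders et al. (2020) manipulate explanations by altering a model away from the data. Our stories likewise act through combinations of values absent from the data, but one story reproduces an entire method for every model. Bilodeau et al. (2024) limit what an attribution reveals about the model, whereas we fix the model and vary the graph. Later edge and path methods (Singal et al., 2021; Sun et al., 2026; Buleshnyi et al., 2026) take the graph as given.

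## 3 Characterizing Shapley Flows

### 3.1 Hidden Causes as Schedules: Intuition

Let every source switch at an independent uniform time in $[0,1]$. A binary feature that is itself a source has switched by time $t$ with probability $t$. A feature decided by a committee has switched with some other probability $p_i(t)$. Its credit is a line integral along the curve $(p_1(t),\dots,p_d(t))$.

A small loop in this curve transfers credit for an interaction from one feature to another, and enough loops produce any method. The difficulty is that finite committees only generate polynomials with integer coefficients. We show that the curve can be rounded to such polynomials without changing any of the integrals.

### 3.2 Axioms

- **Efficiency:** $\sum_i\psi_i=f(x)-f(x')$.
- **Linearity:** $\psi$ is linear in $f$.
- **Dummy:** $\psi_i=0$ if $f$ ignores feature $i$.

A method is **admissible** if it satisfies these axioms and has **rational weights**. This means that $\psi_i=\sum_yL_i(y)f(y)$ is a finite sum with rational $L_i(y)$, which may depend on the pair of samples. The remaining axioms distinguish kinds of stories.

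- **Reversal:** $\psi(f;x,x')=-\psi(f;x',x)$.
- **Locality:** If $f$ ignores feature $i$, then $\psi$ does not depend on $(x_i',x_i)$. If $x_i'=x_i$, then fixing the $i$th argument of $f$ at this value does not change $\psi$.
- **Reflection** (on $\mathbb R^d$): $\psi=0$ if $f(y)=f(x+x'-y)$ for all $y$.
- **Positivity** (on $\{0,1\}^d$, from $\mathbf 0$ to $\mathbf 1$): $\psi\ge0$ if $f$ is nondecreasing.

### 3.3 Each class of methods has its class of stories

**Theorem 1.** *Let $\mathcal X$ be finite.*

*(a) At a fixed pair of samples, a method is induced by a story if and only if it is admissible. The story can be a committee story with binary sources.*

*(b) A method is induced at all pairs by one story if and only if it is admissible and satisfies reversal.*

*(c) A method is induced at all pairs by one separated story if and only if it is admissible and satisfies reversal and locality. The story can be a committee story.*

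Part (a) has a purely game-theoretic form. Take any efficient, linear value on $d$-player games that has rational coefficients and pays null players nothing. Each player can be replaced by a committee, with a possibly non-monotone voting rule, so that in *every* game the player's value is the sum of the members' Shapley values. Thus symmetry among hidden players imposes no restriction on the visible ones beyond rationality.

Restricting the mechanisms to be linear adds just one axiom.

**Theorem 2.** *At a fixed pair in $\mathbb R^d$, a method is induced by a linear story if and only if it is admissible and satisfies reflection.*

The monotone case follows quickly from Weber's theorem. We record it together with a bound on size.

**Proposition 3.** *At the pair $(\mathbf 0,\mathbf 1)$ in $\{0,1\}^d$, a method is induced by a monotone story if and only if it is admissible and positive. If a method averages marginal contributions over orders generated by a circuit with $s$ gates from $r$ fair bits, then it has a story, not necessarily monotone, with $O(s+r+d)$ nodes.*

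Proofs are in Appendix Sections 6–9.

## 4 Application to Partially Defined Graphs

We now suppose that the user knows the true mechanisms among the features, but has left out intermediate variables.

### 4.1 Sanity check with quadratic models

A quadratic $f$ is the sum of a linear function and a function symmetric about $(x+x')/2$. By Theorem 2, every linear story gives it the same credits,
$$\psi_i=(x_i-x_i')\,\partial_if\big((x+x')/2\big).$$
The example in the introduction therefore has the smallest possible degree.

### 4.2 Models with higher-order interactions

Let $X_v=g_v(X_{\mathrm{pa}(v)})+U_v$ on any directed acyclic graph with sink $f$. The sources are the noise variables $U_v$, and $f$ and all $g_v$ are $C^2$. Fix a pair of samples. A **flow** assigns real numbers to the edges, is conserved at each feature, and has total $f(x)-f(x')$. Its **source credits** are its values on the edges $U_v\to X_v$.

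A **relay** is a linear network inserted between a node and its children. It has one output for each outgoing edge, and when it is settled, every output equals the node's value. We credit an original edge with the flow leaving the corresponding output. Relays do not change the result of any intervention on the original variables.

For a set $S$ of noise variables, put those in $S$ at their foreground values and the rest at their background values. Let $\nu(S)$ be the output and $X_v^S$ the value of feature $v$. Let $F_v^S(y)$ be the output when the edges leaving $v$ are forced to carry the entries of $y$. For two such edges $i,j$, define
$$H_{ij}(S)=\partial_i\partial_jF_v^S(X_v^S\mathbf 1).$$

Call $i$ and $j$ **coupled** if $U_v$ has a nonzero Shapley value in the game $H_{ij}$. Call two noise variables coupled if some mixed second difference of $\nu$ in these two variables is nonzero.

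**Theorem 4.** *Suppose that, for each feature, coupling connects all its outgoing edges.*

*(a) The Shapley Flows obtainable by inserting relays are exactly the flows with the original source credits.*

*(b) Suppose also that coupling connects the noise variables. If each noise variable may in addition be decided by its own committee, then the obtainable Shapley Flows are dense in the set of all flows.*

The proof is in Appendix Section 10.

**Logistic regression on a linear causal model meets these conditions.** Let the $g_v$ be linear and let $f$ be the logistic function $\sigma$ of a linear score. Let $\rho_e$ be the derivative of the score with respect to the value on edge $e$, and assume that every $\rho_e\neq0$. Then $\nu=\sigma(\text{score})$ and $H_{ij}=\rho_i\rho_j\sigma''(\text{score})$.

The quantities that define coupling are analytic in the pair of samples. None vanishes identically: move only $U_v$ in the case of two edges, and only the two variables concerned in the case of noise. So Theorem 4 applies at almost every pair. An edge leaving a feature with at least two children can then be given any credit, of either sign.

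## 5 Discussion and Conclusion

The view that attribution methods encode causal assumptions is correct in a strong sense. At a fixed pair on a finite domain, every admissible method has a story. For the same reason, having a story does not favor one admissible method over another. Shapley Flow depends on the level of detail of its graph, which correct causal relationships among the features do not determine. Assumptions about the omitted mechanisms can help. Under Proposition 3, monotonicity confines each credit between the feature's smallest and largest marginal contributions, and both bounds are attained.

These are existence results. The stories in Theorems 1 and 2 may be very large, and the relays in Theorem 4 depend on the model and the pair. We choose the hidden source values of a committee, and make no claim about averages over those values or about typical graphs. How far can a fixed number of hidden nodes with bounded weights move an explanation? Which methods have linear stories with nonnegative coefficients? We leave these questions open.

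# Appendix

## 6 Stories satisfy the axioms

**Admissibility.** A run moves the input of $f$ from $x'$ to $x$, one coordinate at a time. There are finitely many runs, their probabilities are rational, and their law does not depend on $f$. The credit $\psi_i$ is the expected change of $f$ over the steps in coordinate $i$. This gives all three axioms and rational weights.

**Reversal.** Suppose a visit changes a node from $b$ to $a$ and processes its edges in the order $e_1,\dots,e_k$. Starting from the resulting state, change the node back and process $e_k,\dots,e_1$, reversing all orders in the recursive visits too. By induction from the sink, this retraces the inputs of $f$ backwards. Reversing the order of the sources as well gives a probability-preserving bijection between runs from $x'$ to $x$ and runs from $x$ to $x'$. It negates every credit.

**Locality.** Consider a separated story. The sequence of updates to features other than $i$ has a law that does not depend on $(x_i',x_i)$. If $x_i'=x_i$, no source above $X_i$ changes, so $X_i$ stays fixed.

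**Reflection.** In a linear story, each source-to-sink path adds a fixed increment to one input of $f$. Reversing all orders reverses the sequence of paths, so a step from $y$ to $\tilde y$ becomes a step from $x+x'-\tilde y$ to $x+x'-y$. For a symmetric $f$, the two steps cancel.

**Positivity.** In a monotone story, no value ever decreases during a run.

## 7 Committees realize every admissible method

### 7.1 Committees are polynomial curves

The **curve** of $g:\{0,1\}^N\to D$ is $p_c(t)=\Pr[g(B)=c]$, where the bits of $B$ are independent with mean $t$.

Owen (1972) showed that a player's Shapley value is the integral, along the diagonal of the cube, of the corresponding partial derivative of the game's multilinear extension. Apply this to $f(y)=\prod_{j\in T}1[y_j=c_j]$ in a committee story. The extension factors over the committees. Summing over the members of committee $i\in T$ gives
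$$\psi_i=\int_0^1p'_{i,c_i}(t)\prod_{j\in T\setminus i}p_{j,c_j}(t)\,dt.\tag{1}$$

The next lemma uses Pólya's theorem in the way Mossel and Peres (2005) use it to simulate coins.

**Lemma 5.** *Let $(p_c)_{c\in D}$ be integer polynomials that are positive on $(0,1)$ and sum to $1$. For all large $N$, they form the curve of some $g:\{0,1\}^N\to D$.*

*Proof.* By Pólya (1928), a polynomial positive on $[0,1]$ has nonnegative coefficients in the basis $t^k(1-t)^{N-k}$ for all large $N$. After factoring out powers of $t$ and $1-t$, we get
$$p_c=\sum_kn_{c,k}\,t^k(1-t)^{N-k},\qquad n_{c,k}\ge0.$$
The $n_{c,k}$ are integers because $t^j=t^j(t+(1-t))^{N-j}$. Since the $p_c$ sum to $1$, we have $\sum_cn_{c,k}=\binom Nk$. Let $g$ take the value $c$ on $n_{c,k}$ of the strings with $k$ ones. ∎

### 7.2 Loops transfer credit

Steering by small loops is a standard idea in control theory (Chow, 1939). Write $\omega_{S,\alpha}=\big(\prod_{\beta\in S\setminus\alpha}z_\beta\big)\,dz_\alpha$ for $\alpha\in S\subseteq\{1,\dots,n\}$.

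**Lemma 6.** *Let $z^\circ$ be a rational point of an open convex set $\Omega\subseteq\mathbb R^n$. Let $\eta(S,\alpha)$ be rational numbers with $\sum_{\alpha\in S}\eta(S,\alpha)=0$ for each $S$. Then some closed polygon in $\Omega$, based at $z^\circ$ and with rational vertices, has $\oint\omega_{S,\alpha}=\eta(S,\alpha)$ for all $(S,\alpha)$.*

*Proof.* The attainable arrays form a group under concatenation and reversal. Travel to a rational point $z$, go around a small rational rectangle of area $A$ in the $(\alpha,\beta)$ plane, and return the same way. For each $S\supseteq\{\alpha,\beta\}$, this contributes
$$A\prod_{\gamma\in S\setminus\{\alpha,\beta\}}z_\gamma$$
at $(S,\beta)$ and its negative at $(S,\alpha)$. All other entries are zero. Shrinking one side and repeating the loop gives every rational multiple of this array.

Distinct monomials are linearly independent on the rational points of $\Omega$. A rational combination over points $z$ therefore isolates any one $S$, with entries $1$ at $\beta$ and $-1$ at $\alpha$. These arrays span the required space. ∎

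### 7.3 Rounding can preserve moments exactly

Approximation by integer polynomials is classical (Kantorovich, 1931). We need a version that also preserves moments. Put $\tau=t(1-t)$.

**Lemma 7.** *For $h\in\tau^2\mathbb Q[t]$, an integer $K\ge0$ and $\varepsilon>0$, there is $\hat h\in\tau^2\mathbb Z[t]$ with $\|h-\hat h\|_{C^1[0,1]}<\varepsilon$ and $\int_0^1(h-\hat h)t^j\,dt=0$ for $0\le j\le K$.*

*Proof.* We remove primes from the denominator one at a time. It thus suffices to treat $h=g/\ell$, with $g\in\tau^2\mathbb Z[t]$ and $\ell$ prime. Fix a power $M$ of $\ell$ that exceeds $K$ and $\deg g$. For another power $n$ of $\ell$, define
$$R=\frac1{M!}\frac{d^M}{dt^M}\Big[(t-t^\ell)^M\,g(t)\,\big(t^n+(1-t)^n\big)\Big].$$

- *Integrality and moments.* The operator sends $t^k$ to $\binom kMt^{k-M}$, and the bracket vanishes to order at least $M+2$ at both endpoints. Hence $R\in\tau^2\mathbb Z[t]$. Integrating by parts $M$ times gives $\int_0^1Rt^j\,dt=0$ for $j<M$.

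- *Congruence.* Modulo $\ell$, the bracket equals $(t^M-t^{\ell M})g$. For $k<M$, Lucas's theorem gives $\binom{M+k}M\equiv1$ and $\binom{\ell M+k}M\equiv0$. Hence $R\equiv g\pmod\ell$.

- *Size.* By the product rule, $R$ and $R'$ are sums of a fixed number of terms. Each is bounded by a constant times $n^bt^{M+2-a}(1-t)^{n-b}$ with $a+b\le M+1$, or by the same expression with $t$ and $1-t$ exchanged. Its supremum is $O(n^{a+b-M-2})=O(1/n)$.

Take $\hat h=(g-R)/\ell$ with $n$ large. ∎

### 7.4 All the integrals can be prescribed

For each feature, fix a value $o_i\in D_i$ and a finite set of **moves**. A move $m$ has a start $b(m)$ and an end $a(m)$ in $D_i$, which may coincide. Moves come in pairs $m\ne\bar m$ with start and end exchanged.

An **index** is a triple $\alpha=(i,m,c)$ with $c\ne o_i$, and we write $\bar\alpha=(i,\bar m,c)$. A **transversal** is a nonempty set of indices with at most one per feature. Consider rational arrays $\theta(S,\alpha)$, for transversals $S$ and $\alpha\in S$. Such an array is **valid** if $\theta(\bar S,\bar\alpha)=-\theta(S,\alpha)$ and
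$$\sum_{\alpha\in S}\theta(S,\alpha)=\prod_{(i,m,c)\in S}1[a(m)=c]-\prod_{(i,m,c)\in S}1[b(m)=c].\tag{2}$$

**Lemma 8.** *For each valid $\theta$, there are curves $(p_{i,m,c})_{c\in D_i}$ that satisfy the hypotheses of Lemma 5 and run from the point mass at $b(m)$ to the point mass at $a(m)$, such that $p_{i,\bar m,c}(t)=p_{i,m,c}(1-t)$ and*
$$I(S,\alpha):=\int_0^1p_\alpha'\prod_{\beta\in S\setminus\alpha}p_\beta\,dt=\theta(S,\alpha).$$

*Proof.* Throughout, $p_{i,m,o_i}$ is one minus the sum of the other coordinates.

**Step 1: piecewise polynomial curves.** Let $\Omega$ be defined by $z_\alpha>0$ and $\sum_{c\ne o_i}z_{i,m,c}<1$. Put $z^\circ_{i,m,c}=1/|D_i|$. Let $\gamma$ be the segment from the vertex $z_{i,m,c}=1[b(m)=c]$ to $z^\circ$, followed by a closed rational polygon in $\Omega$. Let $(p_\alpha)$ traverse $\gamma$ during $[0,\frac12]$, and set $p_\alpha(t)=p_{\bar\alpha}(1-t)$ afterwards. Then
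$$I(S,\alpha)=\int_\gamma\omega_{S,\alpha}-\int_\gamma\omega_{\bar S,\bar\alpha}.$$
With the segment alone, this is a valid array $I^0$, where (2) follows from the product rule. Choose the polygon by Lemma 6, with $\eta=(\theta-I^0)/2$ on transversals and $\eta=0$ elsewhere. Then $I=\theta$.

To parametrize $\gamma$, take a large multiple $n$ of all the $|D_i|$. Traverse the first segment by $1-(1-nt)^2$ on $[0,1/n]$. Give each further segment time $1/n$, using a rescaled copy of $3t^2-2t^3$, and then rest at $z^\circ$.

The curves are now $C^1$ and piecewise polynomial, with rational coefficients and breakpoints. Their values and derivatives at $0$ and $1$ are integers. Every coordinate, including $o_i$, is positive on $(0,1)$ and has a nonzero derivative at each endpoint where it vanishes. Positivity therefore survives all sufficiently small $C^1$ perturbations that preserve the endpoint values and derivatives.

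**Step 2: rational polynomials.** We replace one function $p=p_\alpha$ at a time, and change $p_{\bar\alpha}$ accordingly. Let $\Lambda(p)$ list the integrals that involve $\alpha$ or $\bar\alpha$. No transversal contains both, so $\Lambda$ is linear. It is continuous in $C^1$ and rational on rational polynomials.

Let $q$ be the polynomial of degree at most three with the same endpoint values and derivatives as $p$. Its coefficients are integers. There are $h_k\in V:=\tau^2\mathbb Q[t]$ with $h_k\to p-q$ in $C^1$: approximate $p-q$ by rational polynomials and subtract their own cubic interpolants.

The rational vector $\Lambda(p-q)$ lies in the closure of the rational subspace $\Lambda(V)$, so it lies in $\Lambda(V)$. Let $J:\Lambda(V)\to V$ be a $\mathbb Q$-linear right inverse of $\Lambda$. It is bounded because $\Lambda(V)$ is a subspace of a finite-dimensional rational coordinate space. The polynomials
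$$q+h_k+J\Lambda(p-q-h_k)$$
have the same integrals as $p$ and converge to $p$. Replace $p$ by one with $k$ large.

**Step 3: integer polynomials.** All curves are now polynomials. Go through them again, replacing $q+h$ by $q+\hat h$ from Lemma 7. After integrating by parts or substituting $1-t$ where needed, each change in an integral has the form $\int_0^1(h-\hat h)w\,dt$. Here $w$ is a polynomial determined by the other curves. All these changes vanish if $K$ is at least the degree of every such $w$. ∎

### 7.5 Proof of Theorem 1

Necessity was shown in Section 6. For a transversal $S$, put $f_S(y)=\prod_{(i,m,c)\in S}1[y_i=c]$. For any set of features, the constants and the $f_S$ involving only those features span all functions of them. The dummy axiom gives zero credit to features that do not occur in $S$.

**(a)** Give feature $i$ a forward move from $x_i'$ to $x_i$, and its reverse. If $S$ contains only forward moves, set $\theta(S,(i,m,c))=\psi_i(f_S)$. If it contains only reversed moves, define $\theta$ by antisymmetry. Otherwise, divide the right side of (2) equally. This array is valid. Lemmas 8 and 5 give committees, which agree with $\psi$ on a spanning set by (1).

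**(b)** Orient each pair of distinct samples, and take committees $g_i^{x',x}$ from (a) with a common size $N$. Use one source whose value is the sample. Give it $dN$ children that copy it, arranged in $d$ blocks. Every feature reads all the copies.

If all copies equal $y$, set $X_i=y_i$. If they take exactly the two values $x'$ and $x$, apply $g_i^{x',x}$ to the string that marks the copies in block $i$ equal to $x$. Other inputs never occur.

In a run, the copies switch in uniform order, and only block $i$ changes $X_i$. The story therefore induces $\psi$ on every oriented pair. Reversal covers the opposite orientation and the case $x=x'$.

**(c)** Let the moves of feature $i$ be the ordered pairs of distinct values. Set $\theta(S,(i,m,c))=\psi_i(f_S;x',x)$ for any samples that perform the moves in $S$. The first part of locality makes this well defined. Efficiency and reversal make it valid.

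Choose one move $(b,a)$ from each reversed pair, and take its committee from Lemmas 8 and 5, with a common $N$. Relabel its inputs $0,1$ as $b,a$. This defines $g_i$ on $\{b,a\}^N$. The definitions for different pairs overlap only on constant tuples, where they agree. Extend $g_i$ arbitrarily to $D_i^N$, and encode $x_i$ as $(x_i,\dots,x_i)$.

The reversed move has curve $p(1-t)$, as Lemma 8 requires. By (1), the story agrees with $\psi$ on all functions of the features that differ between $x'$ and $x$. The second part of locality extends this to every $f$. ∎

## 8 Linear stories realize every admissible method with reflection

We prove sufficiency in Theorem 2. Let $\mathcal R$ be the ring of finite rational combinations of symbols $z^y$, for $y\in\mathbb R^d$, with $z^yz^w=z^{y+w}$. Put $(z^y)^*=z^{-y}$ and $s_v=z^{v/2}-z^{-v/2}$. Encode a method as $c\in\mathcal R^d$, where
$$c_i=\sum_yL_i(y)\,z^{y-(x+x')/2}.$$
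Efficiency says that $\sum_ic_i=s_{x-x'}$, and reflection says that $c^*=-c$. Write $[i]$ for the vector with a $1$ in slot $i$.

Consider rooted trees whose nodes all copy a source moving from $0$ to $1$. Each leaf has a label $te_i$ and adds $t$ times its value to $X_i$, whose constant term is $x_i'$. The **total** of a tree is the sum of its labels. Let $C(v)$ be the set of encodings induced by trees of total $v$. It is nonempty. Put $Z=C(0)$.

A leaf with label $a$ on axis $i$ has encoding $s_a[i]$. Joining trees with totals $v_j$ and encodings $c^{(j)}$ under a new root gives
$$\sum_j\mathbb E\Big[z^{\frac12\sum_{k\ne j}\pm v_k}\Big]c^{(j)},\tag{3}$$
where the sign is $+$ when tree $k$ precedes tree $j$. In particular, a tree with $N-1$ siblings, each of total $h$, is multiplied by
$$A_N(h)=\frac1N\sum_{k=0}^{N-1}z^{(k-(N-1)/2)h}.$$
We have $A_N(-h)=A_N(h)$, and direct expansion gives
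$$3A_3(v/2)-2A_2(v)=1,\qquad A_N(w/N)\,s_{w/N}=s_w/N.\tag{4}$$

- **$Z$ is a group.** Joining two trees of total zero adds their encodings. Negating all labels replaces $c$ by $c^*=-c$.

- **$C(v)$ is a coset of $Z$.** Let $c,\tilde c\in C(v)$. Join each to the same tree of total $-v$ and subtract. This shows that $A_2(v)(c-\tilde c)\in Z$. Using two siblings of total $-v/2$ shows that $A_3(v/2)(c-\tilde c)\in Z$. By (4), $c-\tilde c\in Z$.

  Conversely, let $\zeta\in Z$. Join a tree for $3\zeta$ to two fixed trees of total $v/2$, and join the result to a tree for $-2\zeta$. By (3) and (4), the encoding is $c^0+\zeta$, where $c^0$ does not depend on $\zeta$.

- **$A_N(h)Z\subseteq Z$.** Join a tree for $\zeta$ to $N-1$ trees of total $h$, and compare with the case $\zeta=0$. The two encodings lie in the same coset.

- **$Z$ contains all rational multiples of third differences.** Let $a,b$ be leaf labels on axes $i,j$, and let $W$ be a tree of total $w$. The trees $((a,W),b)$ and $((b,W),a)$ have the same total. Since $A_2(a+w)-A_2(a)A_2(w)=s_as_w/4$, formula (3) shows that their encodings differ by
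$$\tfrac14\,s_as_bs_w\,([j]-[i]).\tag{5}$$
So (5) lies in $Z$. Replacing $w$ by $w/N$ and multiplying by $A_N(w/N)$ divides it by $N$. Hence every rational multiple lies in $Z$.

Now let $c$ encode an admissible method with reflection. Take $c^0\in C(x-x')$ and put $\zeta=c-c^0$.

The products $\prod_{k\in T}(z^{a_k}-1)$, with $a_k\neq0$ on axis $k$, form a basis of $\mathcal R$. The dummy axiom says that setting coordinate $i$ to zero annihilates $\zeta_i$. Thus $\zeta_i$ uses only basis elements with $i\in T$.

Since $\sum_i\zeta_i=0$, the vector $\zeta$ is a rational combination of basis elements times $[j]-[i]$ with distinct $i,j\in T$. It is therefore a rational combination of terms $z^ys_as_b([j]-[i])$. Applying $\zeta=(\zeta-\zeta^*)/2$ replaces each $z^y$ by $s_{2y}/2$. By (5), $\zeta\in Z$, and so $c\in C(x-x')$. ∎

## 9 Monotone stories and small stories

We prove Proposition 3. Weber (1988) showed that an efficient, linear, positive method with the dummy property is an average of marginal contributions over orders of the features. If its weights are rational, the probabilities can be taken rational, since they solve a feasible rational system of linear inequalities. So the method is a uniform average over a list of rankings $\pi_1,\dots,\pi_M$.

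Give a source $M$ children, and give each of these $d$ children, all copying their parents. Set $X_i=1$ when, for some $k$, at least $\pi_k(i)$ nodes in the $k$th bottom group equal $1$. The first group visited is uniformly random. It switches on all the features in its own order, and later groups change nothing.

For the size bound, use a chain of copies $h_0\to\dots\to h_r$. Give $h_{k-1}$ a second copying child $\beta_k$, and give $h_r$ a group of $d$ copying children. Feed the $\beta_k$ to the circuit. Set $X_i=1$ when the number of ones in the group reaches the rank that the circuit assigns to $i$, reading invalid ranks as $1$.

All features equal $0$ before the visit to $h_r$ and $1$ after it. During that visit, the circuit is settled, and $\beta_k=1$ exactly when it was visited before $h_k$. These are independent fair bits, so the features switch in the required random order. ∎

## 10 Omitted mediators produce every flow

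We prove Theorem 4. A relay outside the stack is settled and passes values on unchanged. Inserting a relay therefore does not affect the source credits, or the visits to and credits leaving nodes that are not downstream of it, apart from the edges it replaces. This gives necessity in (a).

**Step 1: source credits.** For (a), let $\psi$ be the Shapley value on games among the noise variables.

For (b), take a spanning tree of coupled noise variables. For each tree edge $vw$, take a mixed difference operator $\Delta_{vw}$ with $\Delta_{vw}\nu\neq0$. Consider
$$\psi=\text{Shapley}+\sum_{vw}r_{vw}\,([v]-[w])\,\Delta_{vw}.$$
As $r$ ranges over real vectors, $\psi(\nu)$ ranges over all source credits with the correct sum. For each coupled pair $i,j$ leaving a feature $v$, the quantity $\psi_v(H_{ij})$ is affine in $r$ and nonzero at $r=0$. Hence the rational $r$ for which all these quantities are nonzero are dense. For such an $r$, the method $\psi$ is admissible. Theorem 1(a) realizes it by committees that switch each $U_v$ between its two values.

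In either case, for any game $H$, the expected total change in $H$ over the switches of $U_v$ is $\psi_v(H)$. It remains to realize every flow with source credits $\psi(\nu)$. We treat the features in topological order. On reaching $v$, its incoming credits are already correct. If it has one outgoing edge, conservation suffices. Otherwise we proceed as follows.

**Step 2: transfers between outgoing edges.** For a function $G$ of the outgoing edge values, define
$$\Lambda^\varepsilon_{ij}G=\Delta G(\mathbf 1)-\Delta G(\mathbf 0),\qquad \Delta G(y)=\sum_{\xi,\xi'=\pm1}\xi\xi'\,G\Big(y+\tfrac\varepsilon2(\xi e_i+\xi'e_j)\Big).$$
Take a spanning tree of coupled outgoing edges, integers $n_{ij}$, and numbers $\varepsilon_{ij}\in[0,1]$. At the pair $(\mathbf 0,\mathbf 1)$, the method
$$\text{Shapley}+\sum_{ij}n_{ij}\,([i]-[j])\,\Lambda_{ij}^{\varepsilon_{ij}}$$
is admissible and satisfies reflection. Section 8 gives a tree for it, which we use as the relay after $v$.

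Consider a visit that changes $v$ from $b$ to $a$. Let $F(y)$ be the settled output when the relay emits $y$ and the edges leaving earlier nodes on the stack keep their current values. The relay applies the method above to $G(y)=F(b\mathbf 1+(a-b)y)$. The outgoing credits are therefore
$$\phi^0+\sum_{ij}n_{ij}\,\kappa_{ij}(\varepsilon_{ij})\,([i]-[j]),\qquad \kappa_{ij}(\varepsilon)=\mathbb E\sum_{\text{visits to }v}\Lambda^\varepsilon_{ij}G,$$
where $\phi^0$ and $\kappa_{ij}$ do not depend on this relay.

The function $\kappa_{ij}$ is continuous and vanishes at $0$. If $\kappa_{ij}(1)\ne0$, then $n_{ij}\kappa_{ij}(\varepsilon_{ij})$ takes every real value, by the intermediate value theorem. If this holds along the whole spanning tree, every division of the incoming credit is attained.

**Step 3: making $\kappa_{ij}(1)$ nonzero.** Before choosing the relay after $v$, insert one between $U_v$ and $v$ that averages $N$ copies of $U_v$. Visits to $v$ through other features contribute a constant $B_{ij}$ to $\kappa_{ij}(1)$, independent of $N$.

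Let $\delta$ be the difference between the two values of $U_v$. Coupling implies that $\delta\ne0$. Each switch of $U_v$ now causes $N$ steps of size $\pm\delta/N$, all with the same function $F=F_v^S$. Their contributions telescope to the change, across the switch, in a mixed second difference of $F_v^S$ with step $\delta/N$. Since $F_v^S$ is $C^2$, this equals $(\delta/N)^2$ times the change in $H_{ij}$, plus $o(N^{-2})$. The number of switches is bounded independently of $N$, so
$$\kappa_{ij}(1)=B_{ij}+(\delta/N)^2\big(\psi_v(H_{ij})+o(1)\big).$$
As $\psi_v(H_{ij})\ne0$, this is nonzero for all large $N$, whether or not $B_{ij}=0$. One $N$ serves all pairs in the spanning tree.

Step 2 now sets the credits leaving $v$ to their targets. The insertions at $v$ do not change the credits leaving earlier features, so the induction continues to the last feature. ∎
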